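# Detection limits of empirical eigenvalue processes in panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a panel is often tested through the eigenvalues of the sample covariance matrices of its first $k$ observations, $1\le k\le T$. We ask which changes these eigenvalues can reveal to any test. We consider weakly dependent panels of arbitrary dimension that have a constant mean, an initial stable period, and a pervasive, well separated leading principal component. If the covariance has at most $m\le T^{2/5}/2$ breaks, the minimax rate for detecting a change in that component from the eigenvalues is $m^{5/8}T^{-1/4}$. The largest eigenvalue alone attains this rate, whereas the eigenvalue CUSUM process of Horváth and Rice has the exact rate $mT^{-1/4}$. Hiding a small fixed change therefore takes of the order of $T^{1/4}$ breaks for the CUSUM, and $T^{2/5}$ breaks for all eigenvalue based tests. In the Gaussian one factor model with known mean, we also construct loadings that rotate through an arbitrarily large angle while no test based on the largest eigenvalue has power appreciably above its size.

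*Key words and phrases:* panel data, change point detection, empirical eigenvalues, time varying loadings, minimax testing.

## 1. Introduction

This paper concerns the information about structural change that is carried by the eigenvalues of partial sample covariance matrices. A panel of macroeconomic or financial series may pass through many regimes, and the exposures of its units to a common factor may also drift. Following one eigenvalue as the sample grows is a convenient way to monitor such data, provided that a stable eigenvalue is evidence of a stable model.

Horváth and Rice (2015, 2019) proposed this approach for linear factor models and obtained Gaussian limits under the null hypothesis. Theorem 3.3 of their 2015 paper gives consistency against one sufficiently large break in the loadings when the dimension is $o(T^{1/2})$. Related tests were developed by Kao et al. (2018) in fixed dimension and by Aue et al. (2018) for functional data. Dörnemann and Paul (2024) treat changes in the sizes of spikes with fixed directions, when the dimension is proportional to $T$. Bao et al. (2026) monitor one step differences of linear spectral statistics. For tests that use the eigenvectors themselves, we refer to Dette and Kutta (2019).

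These papers analyze particular statistics. To our knowledge, the limits of all tests based on the eigenvalue processes have not been determined. Horváth and Rice (2015) point out that a change orthogonal to the leading eigenvector may be missed. It is also clear that eigenvalues computed from separate samples cannot see a rotation (cf. Song (2026)). Partial sample covariance matrices behave differently, since they mix the old directions with the new ones. This raises the question of whether the leading principal component itself can change without the eigenvalue process showing it.

The answer depends on the number of breaks. Between breaks the population eigenvalue curve is convex, and its curvature is comparable to the squared speed of the leading eigenvector. A fixed number of breaks therefore cannot conceal a fixed change. Frequent breaks can offset the curvature, and a suitable smooth rotation removes it altogether. Under the assumptions of Section 2, we find the exact order of this transition, both for the CUSUM process and for the best eigenvalue based test.

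Section 2 introduces the model, the rigidity of the population curve and the undetectable rotations. The detection rates are stated in Section 3. Section 4 shows that the smaller eigenvalues do not improve the minimax rate, and Section 5 contains the proofs. The product priors and multiscale quadratic statistics used there are standard tools of nonparametric testing (cf. Ingster and Suslina (2003) and Spokoiny (1996)).

## 2. Models, assumptions, and undetectable rotations

Let $X_1,\dots,X_T\in\mathbb R^N$, $N\ge2$, have a common mean $\mu$ and covariance matrices $C_1,\dots,C_T$. No relation between $N$ and $T$ is imposed. We define
$$
S_k=\sum_{t=1}^k(X_t-\mu)(X_t-\mu)^\top,\qquad \tilde S_k=\sum_{t=1}^k(X_t-\bar X_T)(X_t-\bar X_T)^\top,
$$
and write $L_k=\lambda_1(S_k)$ and $\tilde L_k=\lambda_1(\tilde S_k)$ for their largest eigenvalues.

Put $C(u)=C_t$ for $(t-1)/T<u\le t/T$, and $A(u)=\int_0^uC(s)ds$. A *break* is a jump of $C(\cdot)$. Let $\ell(u)\ge\ell_2(u)$ be the two largest eigenvalues of $A(u)$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_p=(E\|Y\|^p)^{1/p}$.

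We fix constants $K\ge3$, $\alpha>2$, $0<c_0\le1/8$ and $0<\theta<1$. To avoid integer parts, $k_0=\theta T$ is taken to be an integer.

**Assumption 2.1.** Each $X_t$ is a measurable function, which may depend on $t$ and $T$, of independent and identically distributed innovations $\nu_t,\nu_{t-1},\dots$. Moreover,
$$
\|X_t-\mu\|_8\le K\quad\text{and}\quad\|X_t-X_t^{(s)}\|_8\le Ks^{-\alpha},\quad s\ge1,
$$
where $X_t^{(s)}$ is obtained by replacing $\nu_j$, $j\le t-s$, with independent copies.

**Assumption 2.2.** $C_t=C_1$ for $t\le k_0$, and $\ell(u)-\ell_2(u)\ge c_0u$ for $0<u\le1$.

The leading example is the panel $X_{i,t}=N^{-1/2}(\mu_i+\gamma_{i,t}\eta_t+e_{i,t})$ with bounded loadings. By Minkowski's inequality, it satisfies Assumption 2.1 under the dependence conditions of Horváth and Rice (2015) with decay exponents above two. With this scaling, the gap condition means that the factor is pervasive.

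Let $v(u)$ be a continuous unit eigenvector of $A(u)$ belonging to $\ell(u)$. We measure the size of a change by
$$
d=\int_0^1\|(C(u)-A(1))v(1)\|\,du .
$$
This is the average variation of the covariances between the panel and its leading principal component. In the leading example, if the error covariance is constant and the initial loadings are not orthogonal to $v(1)$, then $d=0$ exactly when the loadings are constant up to a common sign.

Let $\mathcal P_0$ be the class of panels that satisfy both assumptions and have no break. Let $\mathcal P(m,\varepsilon)$ be the class of those that satisfy both assumptions, have at most $m$ breaks, and have $d\ge\varepsilon$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $K,\alpha,c_0,\theta$. Derivatives of $\ell$ are taken from the left, and
$$
F(u)=\ell(u)-u\ell(1),\qquad \rho(u)=\|C(u)v(u)-\ell'(u)v(u)\|,\qquad\lambda=\lambda_1(C_1).
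$$

**Theorem 2.1.** *If Assumptions 2.1 and 2.2 hold and there are at most $m\ge1$ breaks, then*
$$
\sup_{0\le u\le1}|F(u)|\gtrsim d^2/m^2 .
$$

This is a quantitative relative of the theorem of Motzkin and Taussky (1952) that two Hermitian matrices commute if all eigenvalues of their pencil are linear. The bound degenerates as $m$ grows. The next result shows that, for Gaussian data, a linear curve rules out every consistent test based on $L_1,\dots,L_T$.

**Theorem 2.2.** *Suppose that the $X_t$ are independent and Gaussian, that Assumptions 2.1 and 2.2 hold, and that $\sup_u|\ell'(u)-\lambda|=o(T^{-1/2})$. Let $P$ be the law of $(L_1,\dots,L_T)$, and $P_0$ its law when every $C_t$ is replaced by $C_1$. Then, with $\rho_*=\sup_u\rho(u)\le K^2$ and a constant $c=c(K,c_0)$,*
$$
\|P-P_0\|_{TV}\le\bigl(1-\theta^{c\rho_*^2}\bigr)^{1/2}+o(1),\quad\text{as }T\to\infty .
$$

Such alternatives occur in the Gaussian one factor model
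$$
X_t=\mu+\gamma_t\eta_t+e_t,\qquad\eta_t\sim N(0,1),\quad e_t\sim N(0,I/N),\tag{2.1}
$$
where all $\eta_t$ and $e_t$ are independent. Let $\mathfrak e_1,\mathfrak e_2$ be the normalized indicator vectors of the two halves of the cross section. We identify their span with $\mathbb R^2$, and write $R_\varphi$ for its rotation through the angle $\varphi$. For $0<\delta\le1/2$ and $u\ge\theta$, define
$$
\gamma(u)=R_{\varphi(u)}(\mathfrak e_1+\delta\mathfrak e_2),\qquad\varphi(u)=\int_\theta^u\frac{\delta\,ds}{s-\delta^2(s-\theta)}.\tag{2.2}
$$

**Corollary 2.1.** *In (2.1), let $\gamma_t=\mathfrak e_1$ for $t\le k_0$ and $\gamma_t=\gamma(t/T)$ for $t>k_0$. There is an absolute constant $c$ such that, for every sequence $N=N(T)\ge2$,*
$$
\limsup_{T\to\infty}\|P-P_0\|_{TV}\le\bigl(1-\theta^{c\delta^2}\bigr)^{1/2}<1 .
$$

After one break, these loadings stay a constant angle ahead of the leading eigenvector, which keeps turning towards them. The total rotation is at least $\Phi=\delta\log(1/\theta)$, and the bound equals $(1-e^{-c\delta\Phi})^{1/2}$. For any given $\Phi$ it can be made arbitrarily small by taking $\delta$, and with it $\theta$, small.

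**Remark 2.1.** Scanning in both time directions removes this blind spot. Suppose that $\ell(u)=u\ell(1)$ and $\lambda_1(A(1)-A(u))=(1-u)\ell(1)$ for all $u$. The quadratic forms of $A(u)$ and $A(1)-A(u)$ at $v(1)$ add up to $\ell(1)$, so both are maximal there. Hence $A(u)v(1)=u\ell(1)v(1)$, which gives $d=0$.

## 3. Changepoint detection

### 3.1. The CUSUM process

Let $B_k$ denote either $L_k-(k/T)L_T$ or $\tilde L_k-(k/T)\tilde L_T$. All results on $B_k$ hold for both choices. With the second, $T^{-1/2}B_k$ is the process of Horváth and Rice (2015) before studentization.

**Theorem 3.1.** *(i) In $\mathcal P_0$ we have $E\max_kT^{-1/2}|B_k|\lesssim1$. In $\mathcal P(m,\varepsilon)$ there is a random variable $\mathcal R\ge0$ with $E\mathcal R\lesssim1$ such that*
$$
\max_kT^{-1/2}|B_k|+\mathcal R\gtrsim T^{1/2}\varepsilon^2/m^2 .
$$
*(ii) For every sufficiently small $a>0$ and all $m\ge1$, $N\ge2$ and $T\ge4$, there are two panels of the form (2.1) on one probability space, one in $\mathcal P_0$ and one in $\mathcal P(m,a\min\{1,mT^{-1/4}\})$, whose CUSUM processes satisfy*
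$$
E\max_kT^{-1/2}|B_k^1-B_k^0|\lesssim a+T^{-1/2}.
$$

Thus the detection rate of the CUSUM process is $mT^{-1/4}$. Part (ii) applies to every continuous functional of the process, including trimmed versions.

### 3.2. The optimal rate

The CUSUM process accumulates the slope $\ell'$, and rapid oscillations of the slope cancel. We therefore square its increments. For a block length $n$, let $J_n=\lfloor(T-k_0)/n\rfloor$ and
$$
D_{n,j}=B_{k_0+jn}-B_{k_0+(j-1)n},\qquad U_n=\sum_{j=1}^{J_n}D_{n,j}^2,\qquad\hat V=\frac12\sum_{j=1}^{J_b-1}(D_{b,j+1}-D_{b,j})^2,
$$
where $b=\lceil T^{1/5}\rceil$. Let $\mathcal D$ be the set of powers of two in $[T^{3/5},T/m]$, and $w_n=T/(mn)$. We reject stability if
$$
U_n-\hat V>x(nT)^{1/2}w_n^{1/4}\quad\text{for some }n\in\mathcal D.\tag{3.1}
$$
Put $\varepsilon_{m,T}=m^{5/8}T^{-1/4}$.

**Theorem 3.2.** *For every $\beta>0$ there are $x$ and $a$, depending only on $\beta,K,\alpha,c_0,\theta$, with the following property. For all $N$, $T$ and $1\le m\le T^{2/5}/2$, the test (3.1) rejects with probability at most $\beta$ throughout $\mathcal P_0$, and with probability at least $1-\beta$ throughout $\mathcal P(m,a\varepsilon_{m,T})$.*

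**Theorem 3.3.** *For every $\beta>0$ there are $a>0$ and $T_0$ such that the following holds for all $T\ge T_0$, $N\ge2$ and $m\ge1$. For any test based on $(L_1,\dots,L_T)$, there is a panel of the form (2.1) in $\mathcal P(m,a\min\{1,\varepsilon_{m,T}\})$ at which the rejection probability exceeds its value under $\gamma_t\equiv\mathfrak e_1$ by at most $\beta$.*

For bounded $m$ the CUSUM process is therefore rate optimal, and for growing $m$ it loses the factor $m^{3/8}$. The exponents can be understood as follows. A rotation of size $d$ raises the slope $\ell'$ at rate $d^2$, and $m$ breaks can at best turn this trend into a sawtooth of height $d^2/m$. The CUSUM compares the integral of a tooth, $d^2/m^2$, with $T^{-1/2}$. The statistic $U_n$ compares its mean square, $d^4/m^2$, with $m^{1/2}/T$.

**Remark 3.1.** These slow rates are the price of using eigenvalues only. Since $d\le2(m+1)\sup_u\|A(u)-uA(1)\|$, the bound (5.4) below shows that the matrix CUSUM $S_k-(k/T)S_T$ (cf. Aue et al. (2009)) detects every change with $d\gg mT^{-1/2}$.

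**Remark 3.2.** The threshold in (3.1) depends on the constants in the assumptions, and we do not derive a limiting null distribution for this test. Theorems 2.2 and 3.3 concern centering at the known mean. Although $\max_k|\tilde L_k-L_k|=O_P(1)$, we do not claim them for arbitrary functions of the $\tilde L_k$. The lower bounds also exclude information from sample eigenvectors, such as that in the variance estimator of Horváth and Rice (2015).

## 4. Results for smaller eigenvalues

The rotation (2.2) bends the second eigenvalue curve, so one might hope that the whole spectrum gives a better rate. Over the classes of Section 2, it does not.

**Theorem 4.1.** *For every $\beta>0$ there are $a>0$ and $T_0$ such that, for all $T\ge T_0$, $N\ge2$ and $m\ge1$, every test based on all eigenvalues of $S_1,\dots,S_T$ satisfies*
$$
\inf_{\mathcal P(m,\,a\min\{1,\varepsilon_{m,T}\})}P(\text{reject})\le\sup_{\mathcal P_0}P(\text{reject})+\beta .
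$$
*If $T$ and $k_0$ are even, the same holds for $\tilde S_1,\dots,\tilde S_T$.*

Theorems 3.2 and 4.1 identify $\varepsilon_{m,T}$ as the minimax rate for eigenvalue based tests, under either centering.

The panels used to prove Theorem 4.1 have two factors and no idiosyncratic errors. For a symmetric $2\times2$ matrix $C$ with trace one and eigenvalues at least $1/4$, we call the law with density $4z^\top Cz-1$ with respect to the uniform distribution on the unit circle the *circular law*. It has mean zero and covariance $C$. For circular data, $2L_k-k$ is the distance from the origin of a planar random walk with drift. The least favorable alternatives make the mean position of this walk follow, approximately, a logarithmic spiral.

## 5. Technical results

We may assume that $\mu=0$. Two perturbation bounds are used throughout. Let $A$ and $M$ be symmetric, and let $g>0$ be the gap between the two largest eigenvalues of $A$. If $v$ and $\tilde v$ are suitably signed leading unit eigenvectors of $A$ and $A+M$, then
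$$
\|\tilde v-v\|\le3\|M\|/g,\qquad0\le\lambda_1(A+M)-\lambda_1(A)-v^\top Mv\le6\|M\|^2/g.\tag{5.1}
$$
The first bound is the Davis–Kahan inequality in the form of Yu et al. (2015), which does not require $M$ to be small. The second follows because $\lambda_1(A+M)-\lambda_1(A)$ lies between $v^\top Mv$ and $\tilde v^\top M\tilde v$. Also, for unit vectors $z$ and $\tilde z$, expanding the quadratic form of $C-(z^\top Cz)I$ around $z$ gives
$$
|\tilde z^\top C\tilde z-z^\top Cz|\le2\|Cz-(z^\top Cz)z\|\,\|\tilde z-z\|+2\|C\|\,\|\tilde z-z\|^2.\tag{5.2}
$$

### 5.1. Proof of Theorem 2.1

Let $f=F'$. The breaks divide $(\theta,1]$ into at most $m+1$ intervals $I$, which we call regimes. Put $\rho_I=\sup_I\rho$.

**Lemma 5.1.** *On each regime, $\|v'\|\lesssim\rho_I$ and $f'\asymp\rho_I^2$. Furthermore,*
$$
d\lesssim\sum_I\Bigl(\int_I|f|+\rho_I|I|\Bigr).\tag{5.3}
$$

*Proof.* On a regime $A(u)$ is affine. Differentiating $Av=\ell v$ gives Hadamard's formulas
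$$
\ell'=v^\top Cv,\qquad v'=(\ell-A)^+Cv,\qquad\ell''=2(Cv)^\top(\ell-A)^+Cv,
$$
where $+$ denotes the pseudoinverse. The component of $Cv$ orthogonal to $v$ has norm $\rho$, and the nonzero eigenvalues of $\ell-A$ lie in $[c_0\theta,K^2]$. Hence $\|v'\|\asymp\rho$ and $f'\asymp\rho^2$. Since $\rho$ is a Lipschitz function of $v$, we have $|\rho'|\lesssim\rho$ almost everywhere. Gronwall's inequality yields $\rho\asymp\rho_I$ on $I$.

Next,
$$
\|(C(u)-A(1))v(1)\|=\|(C(u)-\ell(1))v(1)\|\le\rho(u)+|f(u)|+K^2\|v(u)-v(1)\|.
$$
On $(0,\theta]$ the functions $v$ and $f$ are constant and $\rho=0$. As $\int_0^1f=0$, it follows that $\int_0^\theta|f|\le\int_\theta^1|f|$. Also $\|v(u)-v(1)\|\lesssim\sum_I\rho_I|I|$. Integrating over $u$ proves (5.3). ∎

*Proof of Theorem 2.1.* Let $F_*=\sup|F|\le K^2$. Since $F$ is convex on $I$, we have $\int_I|f|\le4F_*$. The second difference of $F$ at the endpoints and midpoint of $I$ gives $\rho_I^2|I|^2\lesssim F_*$. By (5.3), $d\lesssim mF_*^{1/2}$. ∎

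### 5.2. Proof of Theorems 3.1(i) and 3.2

Let $g_{n,j}$ be the increment of $k\mapsto TF(k/T)$ over the block $(k_0+(j-1)n,k_0+jn]$, and let $G_n=\sum_{j\le J_n}g_{n,j}^2$.

**Lemma 5.2.** *Let $m\le T^{2/5}/2$ and $y\ge1$. If $G_n\le y(nT)^{1/2}w_n^{1/4}$ for all $n\in\mathcal D$, then $d\lesssim y^{1/4}\varepsilon_{m,T}$.*

*Proof.* Assign each regime $I$ to the largest $n\in\mathcal D$ with $4n\le T|I|$. An unassigned regime is shorter than $8T^{-2/5}$. Since $f$ and $\rho$ are bounded, such regimes contribute $O(mT^{-2/5})=O(\varepsilon_{m,T})$ to (5.3). The regimes assigned to $n$ have total length $O(1/w_n)$. Indeed, either $n=\max\mathcal D$ and $w_n<2$, or each of them is shorter than $8n/T$.

A regime $I$ assigned to $n$ contains $p\ge3$ consecutive blocks, with $p\asymp T|I|/n$. Let $G_I$ be their contribution to $G_n$, and put $z_I=|I|G_I/(nT)\lesssim1$. By Lemma 5.1, the corresponding $g_{n,j}$ increase in steps of order $\rho_I^2n^2/T$. Hence $G_I\gtrsim p^3\rho_I^4n^4/T^2$, that is,
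$$
(\rho_I|I|)^4\lesssim z_I .
$$
On one of these blocks the average of $f$ is at most $(G_I/p)^{1/2}/n$ in absolute value, and the oscillation of $f$ on $I$ is $O(\rho_I^2|I|)$. Therefore $\int_I|f|\lesssim z_I^{1/2}$, and $I$ contributes $O(z_I^{1/4})$ to (5.3).

By Hölder's inequality, the sum over the regimes assigned to $n$ satisfies
$$
\sum_Iz_I^{1/4}\lesssim m^{1/2}w_n^{-1/4}\Bigl(\frac{G_n}{nT}\Bigr)^{1/4}\le y^{1/4}\varepsilon_{m,T}\,w_n^{-1/16}.
$$
The numbers $w_n\ge1$ form a geometric progression, so summing over $n$ completes the proof. ∎

**Lemma 5.3.** *Let $H_t$ be centered functions of $\nu_t,\nu_{t-1},\dots$ with values in a Hilbert space. Suppose that $\|H_t\|_p\le\kappa$ and $\|H_t-H_t^{(s)}\|_p\le\kappa s^{-\alpha}$ for some $2\le p\le8$ and all $s\ge1$. Then*
$$
\Bigl\|\max_{j\le n}\Bigl\|\sum_{t=k+1}^{k+j}H_t\Bigr\|\,\Bigr\|_p\lesssim\kappa n^{1/2}\quad\text{and}\quad|E\langle H_t,H_{t+s}\rangle|\le\kappa^2s^{-\alpha}.
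$$

*Proof.* We use the projection argument of Wu (2005). Let $E_j$ denote conditional expectation given $\nu_j,\nu_{j-1},\dots$. Then $H_t=\sum_{s\ge0}(E_{t-s}-E_{t-s-1})H_t$, and the $s$th term has $L^p$ norm at most $2\kappa\min\{1,s^{-\alpha}\}$. For fixed $s$ these terms are martingale differences in $t$. We apply the inequalities of Doob and Burkholder, whose constants in Hilbert space depend only on $p$, and sum over $s$. The second claim holds because $H_{t+s}^{(s)}$ is independent of $H_t$. ∎

Let $Z_t=X_tX_t^\top-C_t$. Let $M_k$ be $S_k-TA(k/T)$ or $\tilde S_k-TA(k/T)$, according to the choice of $B_k$. Lemma 5.3 applies to $X_t$ with $p=8$, and to $Z_t$ in the Frobenius norm with $p=4$. We have
$$
\tilde S_k-S_k=\sum_{t\le k}\bigl(\bar X_T\bar X_T^\top-\bar X_TX_t^\top-X_t\bar X_T^\top\bigr).
$$
In $L^4$, the maximal norm of this difference is $O(1)$, and its increment over $n$ steps is $O((n/T)^{1/2})$. Consequently
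$$
\bigl\|\max_k\|M_k\|\bigr\|_4\lesssim T^{1/2},\qquad\|M_{k+n}-M_k\|_4\lesssim n^{1/2}.\tag{5.4}
$$

*Proof of Theorem 3.1(i).* Weyl's inequality gives $|B_k-TF(k/T)|\le2\max_j\|M_j\|$. The function $F$ is Lipschitz, and it vanishes in $\mathcal P_0$. The claims now follow from (5.4) and Theorem 2.1. ∎

Let $\zeta_t=v(t/T)^\top Z_tv(t/T)$, and let $Y_{n,j}$ be the sum of the $\zeta_t$ over the $j$th block of length $n$.

**Lemma 5.4.** *$D_{n,j}=g_{n,j}+Y_{n,j}+r_{n,j}$, where $\|r_{n,j}\|_2\lesssim nT^{-1/2}$.*

*Proof.* Let the block be $(k,k+n]$, and put $u=k/T$ and $u'=(k+n)/T$. We pass from $TA(u)+M_k$ to $TA(u')+M_{k+n}$ in two steps.

The function $s\mapsto\lambda_1(TA(s)+M_k)-T\ell(s)$ is Lipschitz. Almost everywhere its derivative is $T(\tilde v^\top C(s)\tilde v-v(s)^\top C(s)v(s))$, where $\tilde v$ is a leading eigenvector of $TA(s)+M_k$. By (5.1), it changes by $O(\|M_k\|n/T)$ on $[u,u']$.

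Next, $\lambda_1(TA(u')+M_{k+n})-\lambda_1(TA(u')+M_k)$ lies between the values of the quadratic form of $M_{k+n}-M_k$ at leading eigenvectors of these two matrices. By (5.1), it equals
$$
v(u')^\top(M_{k+n}-M_k)v(u')+O\bigl(\|M_{k+n}-M_k\|\max_i\|M_i\|/T\bigr).
$$
Since $v$ is Lipschitz, Lemma 5.3 shows that the first term differs from $Y_{n,j}$ by $O(n^{3/2}/T+(n/T)^{1/2})$ in $L^2$. Finally, the linear term in $B_k$ contributes an error of at most $(n/T)\|M_T\|$. By (5.4), all these errors are $O(nT^{-1/2})$ in $L^2$. ∎

**Lemma 5.5.** *If there are at most $T^{2/5}$ breaks and $T^{3/5}\le n\le T$, then*
$$
E|U_n-\hat V-G_n|\lesssim(nT)^{1/2}+(nG_n)^{1/2}.
$$

*Proof.* Let $V=\operatorname{var}(\sum_{k_0<t\le T}\zeta_t)$. We first take any $n\le T$ and drop it from the subscripts. As $\alpha>2$, the absolute covariances of all pairs $\zeta_s,\zeta_t$ that straddle a given point have a bounded sum. Therefore
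$$
\sum_jEY_j^2=V+O(T/n+n),\qquad\sum_jEY_jY_{j+1}=O(T/n).
$$
Lemma 5.3 gives $\|Y_j\|_4\lesssim n^{1/2}$. Replacing all innovations up to the end of block $j+1$ changes $Y_{j+l}$, $l\ge3$, by $O(l^{-\alpha})$ in $L^4$. It follows that $|\operatorname{cov}(Y_jY_{j+i},Y_{j+l}Y_{j+l+i})|\lesssim n^2(1+l)^{-\alpha}$ for $i\in\{0,1\}$ and $l\ge0$. Hence
$$
E\Bigl|\sum_jY_j^2-V\Bigr|+E\Bigl|\sum_jY_jY_{j+1}\Bigr|\lesssim T/n+(nT)^{1/2}.\tag{5.5}
$$
We also have $\operatorname{var}(\sum_ja_jY_j)\lesssim n\sum_ja_j^2$ for deterministic $a_j$. Moreover $E\sum_jY_j^2\lesssim T$, and $E\sum_jr_j^2\lesssim n$ by Lemma 5.4. Expanding the squares in $U_n$, and applying the Cauchy–Schwarz inequality to the terms that contain $r_j$, we obtain
$$
E|U_n-V-G_n|\lesssim T/n+(nT)^{1/2}+(nG_n)^{1/2}.
$$
The same expansion for $\hat V$, with both parts of (5.5), gives
$$
E|\hat V-V|\lesssim T/b+(bT)^{1/2}+G'+(bG')^{1/2},\qquad G'=\sum_j(g_{b,j+1}-g_{b,j})^2 .
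$$
At most $2T^{2/5}$ terms of $G'$ involve a break, and each is $O(b^2)$. The other terms are $O(b^4/T^2)$ by Lemma 5.1. Thus $E|\hat V-V|\lesssim T^{4/5}$. For $n\ge T^{3/5}$, both $T^{4/5}$ and $T/n$ are at most $(nT)^{1/2}$. ∎

*Proof of Theorem 3.2.* In $\mathcal P_0$ we have $G_n=0$. By Lemma 5.5 and Markov's inequality, the rejection probability is $O(x^{-1}\sum_nw_n^{-1/4})=O(1/x)$.

Now let $x\ge1$, and let $a$ be a large multiple of $x^{1/4}$. For each panel in $\mathcal P(m,a\varepsilon_{m,T})$, Lemma 5.2 provides a deterministic $n\in\mathcal D$ with $G_n>2x(nT)^{1/2}w_n^{1/4}$. Acceptance implies $|U_n-\hat V-G_n|\ge G_n/2$, which by Lemma 5.5 has probability $O(x^{-1/2})$. It remains to take $x$ large. ∎

### 5.3. Proof of Theorem 2.2 and Corollary 2.1

We consider independent $X_t$ satisfying Assumptions 2.1 and 2.2, in two cases.

- In the *Gaussian case*, $X_t\sim N(0,C_t)$, and we put $\pi_s=N(0,s)$.
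- In the *circular case*, $X_t$ has the circular law with covariance $C_t$ in the span of $\mathfrak e_1,\mathfrak e_2$, and $C_1=\operatorname{diag}(5/8,3/8)$. Here $\pi_s$ has density $1+(4s-2)(2w-1)$ with respect to the arcsine law on $0\le w\le1$.

**Lemma 5.6.** *Suppose that $\ell'(k/T)$ and given numbers $s_k$ lie within $\lambda/8$ of $\lambda$ for $k_0<k\le T$. Then there are random variables $W_k$ with the following properties.*

*(a) In the Gaussian case, $L_k=L_{k-1}+W_k^2$ for all $k>k_0$ with probability $1-o(1)$. In the circular case, the spectrum of $S_k$ is a fixed function of $W_k$ and the spectrum of $S_{k-1}$.*

*(b) The Kullback–Leibler divergence of the law of $\mathbf W=(X_1,\dots,X_{k_0},W_{k_0+1},\dots,W_T)$ from $Q_s=\mathcal L(X_1,\dots,X_{k_0})\otimes\bigotimes_{k>k_0}\pi_{s_k}$ is at most*
$$
c\sum_{k>k_0}\Bigl\{(\ell'(k/T)-s_k)^2+\frac{\rho^2(k/T)}k\Bigr\}+o(1).
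$$
*Here $c=c(K,c_0)$, and the $o(1)$ terms are uniform over the panels and the $s_k$.*

*Proof.* Let $\hat v$ be a leading unit eigenvector of $S_{k-1}=TA(k/T)+M_{k-1}-C_k$, and put $\sigma_k^2=\hat v^\top C_k\hat v$. By independence, $\|M_{k-1}\|_4\le ck^{1/2}$. So (5.1) and (5.2) give
$$
E(\sigma_k^2-\ell'(k/T))^2\le c\bigl(\rho^2(k/T)/k+k^{-2}\bigr).\tag{5.6}
$$
We shall construct $W_k$ as a function of $X_1,\dots,X_k$ so that its conditional law, given a $\sigma$-field containing $X_1,\dots,X_{k-1}$, has divergence at most $c(\sigma_k^2-s_k)^2+o(1/T)$ from $\pi_{s_k}$. Part (b) then follows from (5.6), the chain rule and the convexity of the divergence.

*Circular case.* Take $W_k=(\hat v^\top X_k)^2$. Since $\|X_k\|=1$, the trace and determinant of $S_k$ in the plane are determined by $W_k$ and the spectrum of $S_{k-1}$. Given the past, the angle $\vartheta$ from $\hat v$ to $X_k$ has density proportional to $1+(4\sigma_k^2-2)\cos2\vartheta+c'\sin2\vartheta$ for some $c'$. The last term is odd, so $W_k=\cos^2\vartheta$ has law $\pi_{\sigma_k^2}$. The density of $\pi_{s_k}$ is at least $3/16$. Hence the $\chi^2$ divergence, which dominates the Kullback–Leibler divergence, is at most $c(\sigma_k^2-s_k)^2$.

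*Gaussian case.* Given the past, write $y=\hat v^\top X_k$ and
$$
X_k=yh+X^\perp,\qquad h=C_k\hat v/\sigma_k^2 .
$$
Then $y\sim N(0,\sigma_k^2)$ is independent of $X^\perp$, while $\hat v^\top h=1$ and $\hat v^\top X^\perp=0$. Put $H=\log T$. On the event $\|M_{k-1}\|\le T^{2/3}$, and for large $T$, we have $\lambda/2\le\sigma_k^2\le2\lambda$ and $\|h\|\le c$, and the leading gap of $S_{k-1}$ is at least $c_0k/2$.

Suppose that this event occurs and that $\|X^\perp\|\le H$. For $|y|\le H$, set $z=yh+X^\perp$ and $\Delta(y)=\lambda_1(S_{k-1}+zz^\top)-L_{k-1}\ge y^2$. Let $(\hat\lambda_j,\hat v_j)$, $j\ge2$, be the other eigenpairs of $S_{k-1}$. For $y\ne0$, the characteristic equation of the rank one update is
$$
1=\frac{y^2}{\Delta(y)}+q(y),\qquad q(y)=\sum_{j\ge2}\frac{(\hat v_j^\top z)^2}{L_{k-1}-\hat\lambda_j+\Delta(y)} .
$$
By Weyl's inequality, $\Delta$ has Lipschitz constant $O(H)$. Hence $q=O(H^2/T)$, and $q$ has Lipschitz constant $O(H^3/T)$. Thus $\Delta=\psi^2$, where $\psi(y)=y(1-q(y))^{-1/2}$ satisfies $|\psi'-1|\le\epsilon=O(H^4/T)$ almost everywhere. We extend $\psi$ to the line with slope one and put $W_k=\psi(y)$.

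Write $\psi(y)=y+r(y)$, so that $|r'|\le\epsilon$ and $|r(y)|\le\epsilon|y|$. By a change of variables, the conditional divergence of $W_k$ from $\pi_{s_k}$, given the past and $X^\perp$, is
$$
\mathrm{KL}(\pi_{\sigma_k^2}\|\pi_{s_k})+E\Bigl[\frac{2yr+r^2}{2s_k}-\log(1+r')\Bigr].
$$
Since $E[yr]=\sigma_k^2Er'$, the expectation equals $(\sigma_k^2/s_k-1)Er'+O(\epsilon^2)$. The divergence is therefore at most $c\{(\sigma_k^2-s_k)^2+\epsilon^2\}$, and $\epsilon^2=o(1/T)$.

If $\|M_{k-1}\|>T^{2/3}$ or $\|X^\perp\|>H$, we instead draw $W_k$ from $\pi_{s_k}$ with an independent auxiliary variable, which is then counted as part of the past. This contributes no divergence. By (5.4) and the Gaussian bound $\max_k\|X_k\|=O_P((\log T)^{1/2})$, the probability that one of these events, or $|y|>H$, occurs for some $k$ tends to zero. This proves (a). ∎

*Proof of Theorem 2.2.* We apply Lemma 5.6 with $s_k=\lambda$ to both panels, and write $Q_\lambda$ for the common reference law. The two divergences are at most $c\rho_*^2\log(1/\theta)+o(1)$ and $o(1)$. With probability $1-o(1)$, the vector $(L_1,\dots,L_T)$ is the same function of $\mathbf W$ in both panels. The result follows from the triangle inequality and the Bretagnolle–Huber inequality (cf. Tsybakov (2009)),
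$$
\|P-Q\|_{TV}\le\bigl(1-e^{-\mathrm{KL}(P\|Q)}\bigr)^{1/2}.\tag{5.7}
$$
∎

We now define the rotations for both cases. Let
$$
(\omega,\kappa_0,\kappa_1)=(\delta^2,1/N,1)\ \text{ in the Gaussian case},\qquad(\omega,\kappa_0,\kappa_1)=(0,3/8,1/4)\ \text{ in the circular case}.
$$
In the circular case, $I$ denotes the identity of the plane. For $u\ge\theta$, put
$$
\Gamma(u)=R_{\varphi(u)}\begin{pmatrix}1&\delta\\\delta&\omega\end{pmatrix}R_{\varphi(u)}^\top,\qquad\varphi(u)=\int_\theta^u\frac{\delta\,ds}{s-\omega(s-\theta)} .
$$
In the Gaussian case $\Gamma(u)=\gamma(u)\gamma(u)^\top$. Let $C_1=\kappa_0I+\kappa_1\mathfrak e_1\mathfrak e_1^\top$, so that $\lambda=\kappa_0+\kappa_1$, and let $C^*(u)=\kappa_0I+\kappa_1\Gamma(u)$. Then
$$
A^*(u):=\theta C_1+\int_\theta^uC^*(s)ds=\kappa_0uI+\kappa_1R_{\varphi(u)}\begin{pmatrix}u&0\\0&\omega(u-\theta)\end{pmatrix}R_{\varphi(u)}^\top.\tag{5.8}
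$$
Indeed, the two sides agree at $\theta$, and differentiating the rotation produces the off-diagonal entry $\varphi'(u)(u-\omega(u-\theta))=\delta$. So $A^*(u)$ has largest eigenvalue $\lambda u$, with eigenvector $v^*(u)=R_{\varphi(u)}\mathfrak e_1$ and gap at least $3\kappa_1u/4$.

*Proof of Corollary 2.1.* We have $\sup_{u\ge\theta}\|A(u)-A^*(u)\|=O(1/T)$. By (5.1) and (5.8), $\ell'=\lambda+O(1/T)$ and $\rho_*\le\delta+O(1/T)$. Also $\|X_t\|_8\le105^{1/8}(\operatorname{tr}C_t)^{1/2}<3$. Hence Theorem 2.2 applies with $K=3$ and $c_0=1/8$. ∎

### 5.4. Proof of Theorems 3.1(ii), 3.3 and 4.1

We turn the rotation into a step function by rounding time. Let $2\le m\le T^{1/2}$ and $n=\lceil(T-k_0)/(m-1)\rceil\le3T/m$. Choose $\tau_1,\dots,\tau_{m-1}\in\{1,\dots,n\}$. For $t=k_0+(j-1)n+i\le T$ with $1\le i\le n$, define
$$
u_t=\begin{cases}(k_0+(j-1)n)/T,&i<\tau_j,\\(k_0+jn)/T,&i\ge\tau_j.\end{cases}
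$$
For $m=1$, let $u_t=\theta$. We take $C_t=C^*(u_t)$ for $t>k_0$, which gives at most $m$ breaks. Put
$$
\xi_t=t/T-u_t,\qquad\Xi=m^{-2}+\max_k\Bigl|\frac1T\sum_{k_0<t\le k}\xi_t\Bigr| .
$$
Then $|\xi_t|\le3/m$, so any part of a block contributes $O(m^{-2})$ to $\Xi$. We use two choices of the $\tau_j$.

- If all $\tau_j=\lceil n/2\rceil$, the sum of the $\xi_t$ over a complete block is at most $n/(2T)$ in absolute value. Hence $\Xi\lesssim m^{-2}$.
- If the $\tau_j$ are independent and uniform, then $E\xi_t=0$ and different blocks are independent. Doob's inequality gives $E\Xi^2\lesssim m^{-3}$.

Both bounds on $\Xi$ are trivial for $m=1$.

**Lemma 5.7.** *Let $\delta$ be smaller than a constant depending on $\theta$. For every choice of the $\tau_j$, Assumptions 2.1 and 2.2 hold, $d\gtrsim\delta$ and $\rho_*\lesssim\delta$. Moreover, for $k>k_0$,*
$$
\ell(k/T)=\lambda k/T+O(\delta^2\Xi),\qquad\ell'(k/T)=\lambda+2\kappa_1\delta\varphi'(k/T)\xi_k+O(\delta^2\Xi).\tag{5.9}
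$$

*Proof.* On $[\theta,2]$ the functions $\varphi,\varphi',\varphi''$ are $O(\delta)$, and
$$
\Gamma_{22}=1+\omega-\Gamma_{11}=\sin^2\varphi+\delta\sin2\varphi+\omega\cos^2\varphi,\qquad\Gamma_{21}=\tfrac12(1-\omega)\sin2\varphi+\delta\cos2\varphi .
$$
Hence $\|C_t-C_1\|\lesssim\delta$. For small $\delta$ this gives both assumptions, and also $\|v(u)-\mathfrak e_1\|\lesssim\delta$ and $\rho_*\lesssim\delta$. Since $\Gamma_{21}\ge\delta/2$ and $\Gamma_{22}=O(\delta^2)$, we have $\mathfrak e_2^\top(C_t-C_1)v(1)\gtrsim\delta$ for $t>k_0$. By the triangle inequality,
$$
d\ge\min\{\theta,1-\theta\}\min_{t>k_0}\|(C_t-C_1)v(1)\|\gtrsim\delta .
$$

The first two derivatives of $\Gamma$ have diagonal entries $O(\delta^2)$ and off-diagonal entries $O(\delta)$. We expand $\Gamma(u_t)$ around $t/T$, sum the linear terms by parts, and use $1/T\le m^{-2}$ for the error of the Riemann sum. This shows that $A(k/T)-A^*(k/T)$, which is supported on the plane, has diagonal entries $O(\delta^2\Xi)$ and off-diagonal entries $O(\delta\Xi)$.

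The second coordinate of $v^*=v^*(k/T)$ is $O(\delta)$, and $\Xi\lesssim1$. So (5.1) gives the first part of (5.9), together with $\|v(k/T)-v^*\|\lesssim\delta\Xi$. By (5.2), $\ell'(k/T)=v^{*\top}C_kv^*+O(\delta^2\Xi)$. Finally, with $\vartheta=\varphi(k/T)-\varphi(u_k)=\varphi'(k/T)\xi_k+O(\delta/m^2)$,
$$
v^{*\top}\Gamma(u_k)v^*=\cos^2\vartheta+\delta\sin2\vartheta+\omega\sin^2\vartheta=1+2\delta\varphi'(k/T)\xi_k+O(\delta^2/m^2).
$$
This proves the second part of (5.9). ∎

*Proof of Theorem 3.1(ii).* The classes increase with $m$, so we may assume that $m\le\lceil T^{1/4}\rceil$. Take the Gaussian case with $\tau_j=\lceil n/2\rceil$. Let $\delta$ be a constant multiple of $a\min\{1,mT^{-1/4}\}$, large enough for Lemma 5.7 to give the required $d$. We generate this panel and the stable one from the same $\eta_t$ and $e_t$. Sample centering changes the eigenvalues by $O(1)$ in $L^1$, uniformly in $k$, so it suffices to treat $L_k$.

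The two processes agree for $k\le k_0$. For $k>k_0$, (5.1) gives
$$
L_k=T\ell(k/T)+v(k/T)^\top M_kv(k/T)+O(\|M_k\|^2/T)
$$
in each panel. The two eigenvectors differ by $O(\delta)$. The matrices $Z_t^1-Z_t^0$ are independent and centered, with Frobenius norms $O(\delta)$ in $L^4$. Lemma 5.3, (5.4) and (5.9) now yield
$$
E\max_k|L_k^1-L_k^0|\lesssim T\delta^2/m^2+\delta T^{1/2}+1\lesssim aT^{1/2}+1 .
$$
∎

*Proof of Theorems 3.3 and 4.1.* We use the Gaussian case for Theorem 3.3 and the circular case for Theorem 4.1. We may assume that $m\le T^{2/5}$. Let $\delta=a'\varepsilon_{m,T}$ with a small $a'>0$, and let the $\tau_j$ be independent and uniform. By Lemma 5.7, every resulting panel belongs to $\mathcal P(m,a\varepsilon_{m,T})$ with $a\asymp a'$.

Put $s_k=\lambda+z_k$, where $z_k=2\kappa_1\delta\varphi'(k/T)\xi_k$ if $m\ge2$, and $z_k=0$ if $m=1$. Let $P_\tau$ be the law of $\mathbf W$ given $\tau$. Lemmas 5.6 and 5.7 imply that
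$$
E_\tau\mathrm{KL}(P_\tau\|Q_s)\lesssim T\delta^4m^{-3}+\delta^2+o(1)\lesssim a'^2+o(1).\tag{5.10}
$$

It remains to compare $\bar Q=E_\tau Q_s$ with $Q_\lambda$. The integral $\int d\pi_{\lambda+z}\,d\pi_{\lambda+z'}/d\pi_\lambda$ equals $(1-zz'/\lambda^2)^{-1/2}$ in the Gaussian case, and $1+\kappa zz'$ with a constant $\kappa$ in the circular case. For small $z$ and $z'$, both are at most $\exp(\kappa zz'+cz^2z'^2)$, with a bounded $\kappa$ that does not depend on $z,z'$.

Let $(z_k')$ be an independent copy of $(z_k)$. We have $Ez_k=0$ and $|z_k|\lesssim\delta^2/m$. The sums of $z_kz_k'$ over the blocks, of which there are fewer than $m$, are therefore independent, centered and bounded by $O(T\delta^4/m^3)$. By Hoeffding's lemma,
$$
1+\chi^2(\bar Q\|Q_\lambda)\le E\exp\Bigl(\sum_k(\kappa z_kz_k'+cz_k^2z_k'^2)\Bigr)\le\exp\bigl(O(T^2\delta^8/m^5)\bigr)=\exp\bigl(O(a'^8)\bigr).\tag{5.11}
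$$
For the stable panel, Lemma 5.6 shows that the law of $\mathbf W$ is within $o(1)$ of $Q_\lambda$. We combine this with (5.7), (5.10), (5.11) and Lemma 5.6(a). The laws of the observed eigenvalues under the stable panel and under the mixture of alternatives are then within $O(a')+o(1)$ in total variation. This is at most $\beta$ if $a'$ is small and $T$ is large. At some value of $\tau$ the rejection probability does not exceed its average, which proves Theorem 3.3 and the first part of Theorem 4.1.

For the second part, let $X_1',\dots,X_{T/2}'$ be one of the circular panels above, stable or not, with sample size $T/2$. Put $X_{2t-1}=X_t'$ and $X_{2t}=-X_t'$. This panel is 1-dependent, satisfies Assumption 2.1, and has the same function $C(u)$. It is not strictly stationary, which the classes do not require. Since $\bar X_T=0$,
$$
\tilde S_{2t}=2S_t',\qquad\tilde S_{2t-1}=2S_{t-1}'+X_t'X_t'^\top .
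$$
As in Lemma 5.6(a), the spectra of these matrices are fixed functions of the vector $\mathbf W$ of the shorter panel. The same total variation bound therefore applies. ∎
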